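# Matching the closest Slater determinant in fully polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding the Slater determinant closest to a fermionic state is NP-hard at inverse-polynomial accuracy. We show that the hardness disappears once the output need not be a determinant. Given copies of an arbitrary pure or mixed state of $n$ fermions in $m$ modes, our quantum algorithm runs in time $\mathrm{poly}(m,1/\varepsilon)$. It returns a circuit for a state whose fidelity is at least that of the closest determinant, minus $\varepsilon$. With an overhead polynomial in $\xi$, it competes with every superposition of determinants or fermionic Gaussian states whose coefficients have $\ell_1$ norm at most $\xi$. All states of polynomial Gaussian extent are therefore learnable in polynomial time. We also locate the close determinants themselves. In time $\mathrm{poly}(m,1/\tau)$ we list $O(1/\tau)$ determinants such that every determinant of fidelity at least $\tau$ lies within $O(\log(2/\tau))$ particle-hole excitations of the list. Both the size and the radius are optimal up to constants. The main ingredient is a structure theorem for one-body operators on low-dimensional subspaces of Fock space, proved by tracking entropy under fermionic noise.

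## I. Introduction

Much of our understanding of interacting fermions is organized around one Slater determinant or a few. Hartree-Fock theory uses one. Symmetry-projected and nonorthogonal configuration-interaction methods superpose many, each in its own orbital basis [2]. In the second case no single determinant need have large overlap with the state, although the state remains close to free in a useful sense.

This raises a basic question: *if a state has even a small overlap with some unknown Slater determinant, can that structure be recovered efficiently?*

Write $\mathrm F(u)=\langle u|\rho|u\rangle$, and let $\mathsf{OPT}$ be the maximum of $\mathrm F$ over Slater determinants. Paul, Zhao and Dai [1] find a determinant with fidelity $\mathsf{OPT}-\varepsilon$ in time $m^{\mathrm{poly}(n,1/\varepsilon)}$. They show that the landscape is benign above fidelity $2/3$, and that time $\mathrm{poly}(m,1/\varepsilon)$ is impossible unless $\mathsf{NP}\subseteq\mathsf{BQP}$. They ask about the dependence on $n$, about Gaussian states, and about symmetry-averaged determinants with $\mathsf{OPT}\ll1$.

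We consider a benchmark that includes all of these. A unit vector has *extent at most $\xi$* if it equals $\sum_ic_i|G_i\rangle$, where the $G_i$ are pure Gaussian states and $\sum_i|c_i|\le\xi$. (The square of this quantity is also called the extent [3].) Define
$$
\mathsf{OPT}_\xi=\max\{\mathrm F(\Phi):\ \|\Phi\|=1,\ \Phi\text{ has extent at most }\xi\}.
$$
Determinants are Gaussian, so $\mathsf{OPT}\le\mathsf{OPT}_1\le\mathsf{OPT}_\xi$. We seek an efficiently preparable state of fidelity $\mathsf{OPT}_\xi-\varepsilon$. Such a learner is called *improper*, because its output may lie outside the class it competes with.

**Results.** There are two main results. Neither assumes anything about $\rho$ beyond a definite fermion parity.

- **Fully polynomial learning.** Fidelity $\mathsf{OPT}_\xi-\varepsilon$ is achievable with $\mathrm{poly}(m,\xi,1/\varepsilon)$ copies and time, for any particle number. In particular, states of polynomial extent can be learned in polynomial time.
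- **Locating all close determinants.** In time $\mathrm{poly}(m,1/\tau)$ we cover all determinants of fidelity at least $\tau$ by $O(1/\tau)$ balls of $O(\log(2/\tau))$ particle-hole excitations. The same holds for Gaussian states.

| Task | Runtime | |
|---|---|---|
| Determinant with fidelity $\mathsf{OPT}-\varepsilon$ | $m^{\mathrm{poly}(n,1/\varepsilon)}$; NP-hard at $\varepsilon=1/\mathrm{poly}(m)$ | [1] |
| Any state with fidelity $\mathsf{OPT}-\varepsilon$ | $\mathrm{poly}(m,1/\varepsilon)$ | Thm. 3 |
| Any state with fidelity $\mathsf{OPT}_\xi-\varepsilon$ | $\mathrm{poly}(m,\xi,1/\varepsilon)$ | Thm. 3 |
| List of size $O(1/\tau)$ and radius $O(\log(2/\tau))$ | $\mathrm{poly}(m,1/\tau)$ | Thm. 2 |

*Table I. Summary of results. The list parameters are optimal by Proposition 1.*

The obstacle is that a component of weight $\tau$ may be visible only in correlations of order about $\log(1/\tau)$, and there are $m^{\Theta(\log(1/\tau))}$ of those. We never write them down. Interfering two copies of $\rho$ exposes a subspace of polynomial dimension that contains a vector localized near each close determinant. Finding these vectors is still a nonconvex problem. Our structure theorem shows that a convex program can remove the quantum fluctuations from the one-body operators on this subspace. A random one-body field then selects the desired vector with inverse-polynomial probability.

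**Related Work.** Exact determinants and Gaussian states can be learned efficiently [4,5], as can states prepared with logarithmically many non-Gaussian gates [6]. For arbitrary inputs, the closest work is Ref. [1], which also reports concurrent work whose low-fidelity algorithm is superpolynomial in $n$.

Bakshi et al. [7] learn the closest product state in polynomial time at fixed $\varepsilon$, later made fixed-parameter tractable [8]. They also give a fully polynomial improper learner for matrix product states. That learner sweeps through a known tensor factorization, which a determinant in an unknown basis does not have. A fully polynomial improper learner for stabilizer states follows from the algorithmic form of Marton's conjecture [9]. For bosonic Gaussian states, Arulandu et al. [10] use iterated list decoding and pruning, with radius $\mathrm{poly}(1/\tau)$ and total time $m^{\mathrm{poly}(1/\varepsilon)}$. Our outer loop is similar to theirs.

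Arunachalam and Dutt [11] reduce tomography at bounded extent to weak agnostic learning, and point out that a Gaussian learner is the missing input. Our last step is their ridge boosting argument, written for mixed states. Other borrowed tools are credited where they appear.

**Outline.** Section II gives the list-decoding algorithm and Section III the learner. Section IV proves optimality of the list, and Section V concludes. Appendix A proves the structure theorem, and Appendix B contains the supporting lemmas.

## II. Algorithm for locating the close Slaters

We begin with notation. Let $\chi_1,\dots,\chi_{2m}$ be Majorana operators on the Fock space $\mathcal F$, with $\{\chi_a,\chi_b\}=2\delta_{ab}$. For $\alpha=(a<b)$ put $E_\alpha=i\chi_a\chi_b$. A unit vector $u$ has the real covariance vector $x(u)=(\langle u|E_\alpha|u\rangle)_\alpha$. It satisfies $\|x(u)\|^2\le m$, with equality for Gaussian states. All Gaussian states below are pure.

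A Gaussian state $C$ is the vacuum of quasiparticle modes $a_1,\dots,a_m$. Writing $x_C=x(C)$, their number operator is
$$
N_C=\sum_ja_j^\dagger a_j=\tfrac12(m-x_C\cdot E).
$$
Let $P_C^k$ project onto $N_C\le k$, and define
$$
d(G,C)=\langle G|N_C|G\rangle=\tfrac14\|x_G-x_C\|^2 .
$$
Then $\sqrt d$ is a metric. For two $n$-particle Slaters, $d$ is twice the mean number of particle-hole pairs in one relative to the other.

The identity $4\langle u|N_G|u\rangle=m-\|x(u)\|^2+\|x(u)-x_G\|^2$ gives
$$
\|x(u)-x_G\|^2\le4\langle u|N_G|u\rangle,\qquad N_G\preceq2N_C+2d(G,C). \tag{1}
$$
Direct expansion gives
$$
N_G=N_C+d(G,C)-\tfrac12(x_G-x_C)\cdot(E-x_C). \tag{2}
$$

We take $\rho$ to have even parity. The odd case reduces to this by conjugation with $\chi_1$.

"With high probability" means that the failure probability can be made any prescribed inverse polynomial. We implement quantum primitives accurately enough that the whole run is close in total variation to an ideal run, and we analyze the ideal run. A subroutine called on an input that violates its promise is stopped at its time budget.

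The following theorem is the core of the paper.

**Theorem 1 (Denoising one-body operators).** *Let $W$ be a $D$-dimensional subspace of the even sector. Let $C$ be Gaussian, and suppose $\langle u|N_C|u\rangle\le R$ for all unit $u\in W$, where $R\ge1$. Let $H_\alpha$ be the compression of $E_\alpha-x_{C,\alpha}$ to $W$. There are Hermitian operators $X_\alpha$ on $W$ such that*
$$
\sum_\alpha X_\alpha^2\preceq5000R,\qquad
\|y\cdot(H-X)\|\le32\,(R\ln2D)^{1/4}\,\|y\|\quad\text{for all real }y. \tag{3}
$$
*They can be computed classically in time $\mathrm{poly}(m,D,R)$ from inverse-polynomially accurate matrices of the $H_\alpha$.*

By Eq. (1), the signal $x(u)-x_C$ has length at most $2\sqrt R$. The error in Eq. (3) is a small fraction of this as soon as $R$ is a large multiple of $\ln 2D$. The gain is in the first bound: $\sum_\alpha H_\alpha^2$ can be far larger than $R$, because it includes quantum fluctuations in every direction.

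The proof is in Appendix A. By duality, one has to estimate a direction $y$ that is held by a reference system of dimension at most $D$. The reference changes the entropy by at most $\ln D$. Hence, at some noise strength, an estimator that ignores the reference is nearly as good as one that uses it. The $X_\alpha$ are smoothed derivatives of that estimator.

We use Theorem 1 to shrink a ball known to contain a close Gaussian state.

**Lemma 1 (Shrinking a ball).** *There is an absolute constant $c_1$ with the following property. Given an even Gaussian state $C$ and $c_1\ln(2/\tau)\le r\le m$, one can output a list of even Gaussian states using $\mathrm{poly}(m,1/\tau)$ copies and time. For any fixed Gaussian $G$ with $\mathrm F(G)\ge\tau$ and $d(G,C)\le r$, the list contains, with high probability, some $C'$ with $d(G,C')\le r/200$.*

*Proof.* Set $\delta=10^{-4}$. We take $c_1$ sufficiently large throughout.

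*Step 1: a small subspace containing a localized vector.* Postselect $\rho$ on $P_C^{4r}$ and call the result $\rho'$. By Lemma 3, this succeeds with probability at least $\tau/4$, and $\langle G|\rho'|G\rangle\ge\tau/4$.

Send two copies of $\rho'$ through a balanced fermionic beam splitter and keep one output, $\omega$. By Lemma 5, $\omega$ is supported on $N_C\le8r$, and there is an even vector $\phi$ with
$$
|\phi\rangle\langle\phi|\preceq\omega,\qquad\|\phi\|\ge\tau/4,\qquad
\langle\phi|N_G|\phi\rangle\le8\log_2(8/\tau)\,\|\phi\|^2 .
$$

Apply Lemma 6 with $\lambda=\tau^2/(900r)$. It gives the matrices of the one-body operators on an even subspace $W\subseteq\operatorname{supp}\omega$ of dimension $D=O(r/\tau^2)$. The component $e$ of $\phi$ orthogonal to $W$ satisfies $\|e\|\le\tau/(10\sqrt r)\le\|\phi\|/2$. Since $e$ is supported on $N_C\le8r$, Eq. (1) gives
$$
\langle e|N_G|e\rangle\le18r\|e\|^2\le3\|\phi\|^2.
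$$
The unit vector $u\in W$ proportional to $\phi-e$ therefore obeys
$$
\langle u|N_G|u\rangle\le\tfrac83\bigl(8\log_2(8/\tau)+3\bigr)\le\delta r. \tag{4}
$$

*Step 2: denoising.* Compute $X$ from Theorem 1 with $R=8r$. Put $\Delta=x_G-x_C$, so $\|\Delta\|\le2\sqrt r$. We have $\ln2D=O(\ln(2r/\tau))$, so $(\ln 2D)/r$ tends to zero as $c_1$ grows. Thus
$$
\|\Delta\cdot(H-X)\|\le\delta r,\qquad\sum_\alpha X_\alpha^2\preceq v:=40000\,r. \tag{5}
$$

*Step 3: a random field.* This step is a Gaussian rounding of the kind used in tensor decomposition [12]. Draw $g\sim\mathcal N(0,\sigma^2I)$ with $\sigma^2=\delta^2r^2/(2v\ln4D)$. The matrix Gaussian series bound [13] states that
$$
\Pr[\|g\cdot X\|\ge s]\le2D\,e^{-s^2/(2\sigma^2v)}.
$$
So the symmetric set $K=\{g:\|g\cdot X\|\le\delta r\}$ has probability at least $1/2$. Shifting the Gaussian density and using the symmetry of $K$,
$$
\Pr[g-\Delta\in K]=e^{-\|\Delta\|^2/2\sigma^2}\,\mathbb E\bigl[1_K(g)\cosh(g\cdot\Delta/\sigma^2)\bigr]\ge\tfrac12e^{-2r/\sigma^2}=(4D)^{-O(1)}. \tag{6}
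$$

Let $\widetilde N_C$ and $\widetilde N_G$ be the compressions to $W$. Compute a ground state $u'$ of $\widetilde N_C-\frac12g\cdot X$. If $g-\Delta\in K$, Eqs. (2) and (5) show that this matrix is within $\delta r$ of $\widetilde N_G-d(G,C)$ in operator norm. Comparing $u'$ with the vector in Eq. (4), and allowing for estimation errors, we get $\langle u'|N_G|u'\rangle\le4\delta r$.

Round $x(u')$ to the nearest Gaussian covariance vector. This amounts to replacing the singular values of the antisymmetric covariance matrix by one. Rounding at most doubles the distance to $x_G$, so by Eq. (1) the result is within $d\le17\delta r$ of $G$. If its parity is odd, flip one quasiparticle mode. The resulting state has
$$
d(G,C')\le(\sqrt{17\delta r}+1)^2\le r/200.
$$
By Eq. (6), polynomially many independent fields suffice. ∎

**Theorem 2 (Locating all close Slater determinants).** *Let $\rho$ be any $m$-mode state of definite parity, and let $0<\tau\le1$. Using $\mathrm{poly}(m,1/\tau)$ copies and time, one can output at most $16/\tau$ Gaussian states with the following property. With high probability, every Gaussian $G$ with $\mathrm F(G)\ge\tau$ satisfies*
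$$
d(G,C)=O(\log(2/\tau))
$$
*for some listed $C$. If $\rho$ has $n$ particles, the statement also holds with "$n$-particle Slater determinant" in place of "Gaussian state" in both places.*

*Proof.* For the analysis, fix a maximal set $\mathcal N$ of Gaussian states of fidelity at least $\tau$ with pairwise $d\ge16\ln(2/\tau)$. Lemma 3(b,c) gives $|\mathcal N|\le2/\tau$. It suffices to cover $\mathcal N$.

We maintain a list of at most $16/\tau$ states that covers $\mathcal N$ with radius $r$. Start with the vacuum and $r=m$. While $r\ge c_1\ln(2/\tau)$, put $r'=r/200$ and do the following.

1. Apply Lemma 1 to every listed state. With high probability, the resulting candidates cover $\mathcal N$ with radius $r'$.
2. For each candidate $C$, estimate $\operatorname{Tr}\rho P_C^{4r'}$ to within $\tau/16$. Keep $C$ if the estimate is at least $3\tau/16$.
3. Among the survivors, choose a maximal subset with pairwise $d\ge64r'$.

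By Lemma 3(a), every candidate within $r'$ of $\mathcal N$ survives step 2. Every survivor has $\operatorname{Tr}\rho P_C^{4r'}\ge\tau/8$. By Lemma 3(b), distinct chosen states satisfy
$$
\|P_C^{4r'}P_{C'}^{4r'}\|\le2^{4r'}e^{-4r'}\le\tau/16.
$$
Lemma 3(c) then bounds their number by $16/\tau$. They cover $\mathcal N$ with radius $(1+8)^2r'\le r/2$. We replace $r$ by $r/2$ and repeat, for $O(\log m)$ rounds.

For the last statement, replace each listed $C$ by the nearest $n$-particle Slater, which occupies the $n$ leading natural orbitals of $C$. Its distance $d$ to any $n$-particle Slater $S$ is at most $4d(S,C)$. ∎

## III. Learning at arbitrary fidelity

A listed state may itself have zero fidelity with $\rho$, and the space of $O(\log(2/\tau))$ excitations above it has quasipolynomial dimension. We now find a correlated vector in that space by adding one quasiparticle pair at a time. Sequential compression of this kind is familiar from matrix product states [7] and implicit moment estimation [14]. The additional difficulty here is to keep the compressed vectors efficiently preparable despite exchange terms.

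Call a vector or operator *explicit* if we hold a classical description from which it can be block-encoded, to any inverse-polynomial accuracy, with polynomial circuit size and polynomial normalization. Linear combinations of polynomially many explicit operators with polynomially bounded coefficients are explicit. So are products of constantly many explicit operators, and inverses of polynomially bounded norm [15]. Their expectation values can be estimated by Hadamard tests.

**Lemma 2 (Weak learning near a known state).** *Let $C$ be an even Gaussian state and let $r\ge\ln(4/\tau)$ be an integer. Suppose some Gaussian $G$ has $\mathrm F(G)\ge\tau$ and $d(G,C)\le r$. Using $\mathrm{poly}(m,2^r)$ copies and time, one can output explicit even vectors of norm at most one. With high probability, one of them satisfies $\mathrm F(h)\ge\tau^2e^{-O(r)}$.*

*Proof.* Put $J=2r$ and $P=P_C^{2J}$. Identify $\mathcal F$ with the exterior algebra built on the vacuum $C$. For pairs $\beta=(k<l)$ define commuting operators on the range of $P$:
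$$
T_\beta=Pa_k^\dagger a_l^\dagger P/\sqrt J,\qquad T(z)=\sum_\beta z_\beta T_\beta .
$$
Lemma 4(a) gives $\|T(z)\|\le\|z\|$.

*Step 1: reduction to a pair condensate.* In the normal form (B1), $G$ is a product of factors $\cos\theta+\sin\theta\,b^\dagger$ acting on $C$, where $b^\dagger$ creates a pair. If $\tan\theta\le1$, write the factor as $\cos\theta\,(1+\tan\theta\,b^\dagger)$. Otherwise write it as
$$
\sum_\pm\tfrac12(\cos\theta\pm\sin\theta)(1\pm b^\dagger).
$$
In both cases the absolute weights sum to at most one, and the squared coefficient of $b^\dagger$ is at most $2\sin^2\theta$. Since $\sum2\sin^2\theta=d(G,C)\le r$, the vector $PG$ is a combination, with $\ell_1$ weight at most one, of vectors
$$
\sum_{j\le J}\frac{(rJ)^{j/2}}{j!}\,T(z)^jC,\qquad\|z\|\le1 .
$$
Lemma 3(a) gives $\|\rho^{1/2}PG\|\ge\sqrt\tau/2$. Hence some $\|z\|\le1$ and $j\le J$ satisfy
$$
\|\rho^{1/2}T(z)^jC\|\ge\eta_0:=\tfrac12e^{-2r}\sqrt\tau. \tag{7}
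$$

*Step 2: the construction.* Starting from $d_0=1$, we choose matrices
$$
V_i:\mathbb C^{d_i}\to\mathbb C^{d_{i-1}}\otimes\mathbb C^{\binom m2},\qquad i=1,\dots,J,
$$
with blocks $V_i^\beta$. Define
$$
A_i=\sum_\beta V_i^\beta\otimes T_\beta,\qquad A_{s,i}=A_{s+1}\cdots A_i,\qquad R_{s,i}v=A_{s,i}(v\otimes C),
$$
with $A_{i,i}=1$. We will maintain
$$
\|V_i\|^2\le2,\qquad\sum_{0\le s<i}R_{s,i}^\dagger R_{s,i}\preceq2. \tag{8}
$$

Suppose $V_1,\dots,V_{i-1}$ have been chosen. For $s<i$ set
$$
R'_{s,i}(v\otimes|\beta\rangle)=(1\otimes T_\beta)R_{s,i-1}v,\qquad Q_i=1+\sum_{s<i}R_{s,i}'^\dagger R'_{s,i}.
$$
Since the $T_\beta$ commute, $R_{s,i}=R'_{s,i}V_i$. Estimate $Q_i$ to within $1/2$ in operator norm, obtaining $\hat Q_i$ with $Q_i/2\preceq\hat Q_i\preceq2Q_i$.

For a $2i$-quasiparticle vector $u$, let $\mathsf m(u)=P(u\wedge\cdot)P$ and
$$
\mathsf q(u)=\operatorname{Tr}[\rho\,\mathsf m(u)\mathsf m(u)^\dagger].
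$$
Summing $\mathsf m(u)\mathsf m(u)^\dagger$ over an orthonormal basis gives $P\binom{N_C}{2i}$. So the positive form $\mathsf q$ has trace at most $4^J$.

Let $K_i$ be the matrix of the form $w\mapsto\mathsf q(R'_{0,i}\hat Q_i^{-1/2}w)$. Its trace is at most $2\cdot4^J$. Define $\nu$ by $J3^J\sqrt{2\nu}=\eta_0/2$, and estimate $K_i$ to within $\nu/2$. Let $Y_i$ be an isometry onto the eigenvectors of the estimate with eigenvalue at least $\nu$. Set
$$
V_i=\hat Q_i^{-1/2}Y_i .
$$
Then $V_i^\dagger Q_iV_i\preceq2$, which gives Eq. (8). Also $d_i\le4^{J+1}/\nu$. We output the columns of $R_{0,i}/\sqrt2$ for $0\le i\le J$.

*Step 3: correctness.* Take $z$ and $j$ from Eq. (7). By Eq. (8) at level $i-1$,
$$
\langle v\otimes z|Q_i|v\otimes z\rangle\le4\|v\|^2.
$$
Define
$$
v_0=1,\qquad w_i=\hat Q_i^{1/2}(v_{i-1}\otimes z),\qquad v_i=Y_i^\dagger w_i,\qquad u_i=R_{0,i}v_i .
$$
Then $\|v_i\|\le\|w_i\|\le3^i$. The error made at step $i$ is
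$$
e_i=T(z)u_{i-1}-u_i=R'_{0,i}\hat Q_i^{-1/2}(1-Y_iY_i^\dagger)w_i,
$$
so $\mathsf q(e_i)\le2\nu9^i$. Telescoping gives
$$
T(z)^jC-u_j=\sum_{i=1}^j\mathsf m(e_i)\,T(z)^{j-i}C.
$$
Since $\|\rho^{1/2}\mathsf m(e_i)\|\le\mathsf q(e_i)^{1/2}$, we obtain $\|\rho^{1/2}(T(z)^jC-u_j)\|\le\eta_0/2$. It follows that $\|\rho^{1/2}R_{0,j}\|\ge3^{-J}\eta_0/2$. Some output column therefore has
$$
\mathrm F(h)\ge9^{-J}\eta_0^2/(8d_j)=\tau^2e^{-O(r)}.
$$

*Step 4: implementation.* Multiplying block encodings of the $A_i$ would give a normalization exponential in $J\log m$. We avoid this by using Eq. (8) for every $s$.

The operator $A_{s,i}$ applies $R_{s,i}$ to the register and wedges the result with its Fock-space input. The wedge map $\wedge^p\otimes\wedge^q\to\wedge^{p+q}$ has norm at most $\binom{p+q}p^{1/2}\le2^J$. Hence $\|A_{s,i}\|\le2^{J+1}$.

As in quantum algorithms for linear differential equations [16], we write all the products as one inverse:
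$$
\Bigl(1-\sum_i|i-1\rangle\langle i|\otimes A_i\Bigr)^{-1}=\sum_{s\le i}|s\rangle\langle i|\otimes A_{s,i}.
$$
The matrix in parentheses is explicit, and its inverse has norm at most $(J+1)2^{J+1}$. So every $A_{s,i}$ constructed so far is explicit, at cost $\mathrm{poly}(m,2^r)$. The entries of the next $Q_i$ and $K_i$ are expectation values of explicit operators, and the outputs are explicit. ∎

Combining Theorem 2 and Lemma 2 gives a fully polynomial weak learner. If any Gaussian state has fidelity at least $\tau$, it returns explicit vectors of norm at most one, one of which has $\mathrm F(h)\ge(\tau/2)^{c}$ for an absolute constant $c$.

**Theorem 3 (Fully polynomial agnostic learning).** *Let $\rho$ be any $m$-mode state of definite parity, let $\xi\ge1$, and let $0<\varepsilon<1$. There is a quantum algorithm using $\mathrm{poly}(m,\xi,1/\varepsilon)$ copies and time that outputs the classical description of a circuit. With high probability, the circuit prepares a state $\hat\psi$, to any prescribed inverse-polynomial accuracy, with*
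$$
\langle\hat\psi|\rho|\hat\psi\rangle\ge\mathsf{OPT}_\xi-\varepsilon .
$$

*Proof.* We follow the ridge boosting of Ref. [11]. Set $\eta=\varepsilon/(4\xi)$ and $\kappa=\eta^2(\eta^2/2)^c$. Maintain $Z=\sum_s|h_s\rangle\langle h_s|$, initially zero, and the residual
$$
\rho_Z=(1+Z)^{-1}\rho\,(1+Z)^{-1}.
$$
The operator $(1+Z)^{-1}$ is explicit and $\operatorname{Tr}\rho_Z\ge(1+\|Z\|)^{-2}$. So normalized copies of $\rho_Z$ are available at polynomial cost.

Run the weak learner on these copies with $\tau=\eta^2$. For each returned $h$, estimate $\langle h|\rho_Z|h\rangle$ to within $\kappa/4$. If some estimate is at least $\kappa/2$, add that $h$ to $Z$ and repeat. Otherwise stop.

By the Sherman-Morrison formula, each addition lowers $\operatorname{Tr}\rho(1+Z)^{-1}\in[0,1]$ by
$$
\frac{\langle h|\rho_Z|h\rangle}{1+\langle h|(1+Z)^{-1}|h\rangle}\ge\frac\kappa8 .
$$
Hence there are at most $8/\kappa$ additions. The description of a new $h$ does not refer to earlier ones, so circuit sizes do not compound.

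A Gaussian state with $\langle G|\rho_Z|G\rangle\ge\eta^2$ would force another addition. At termination, $\Pi=Z(1+Z)^{-1}$ therefore satisfies
$$
\|\rho^{1/2}(1-\Pi)G\|\le\eta\qquad\text{for every Gaussian }G.
$$
For $\Phi$ of extent at most $\xi$, it follows that $\|\rho^{1/2}\Pi\Phi\|\ge\sqrt{\mathrm F(\Phi)}-\xi\eta$.

Let $\mathsf H$ be the matrix with columns $h_s$, and put $\mathsf B=\mathsf H(1+\mathsf H^\dagger\mathsf H)^{-1/2}$. This is a contraction with $\mathsf B\mathsf B^\dagger=\Pi$. Thus
$$
\|\mathsf B^\dagger\rho\,\mathsf B\|\ge\|\rho^{1/2}\Pi\|^2\ge\mathsf{OPT}_\xi-\varepsilon/2.
$$
Estimate the small matrices $\mathsf H^\dagger\mathsf H$ and $\mathsf H^\dagger\rho\,\mathsf H$, and compute a unit vector $v$ with $\mathrm F(\mathsf Bv)\ge\mathsf{OPT}_\xi-3\varepsilon/4$. We may assume $\mathsf{OPT}_\xi\ge\varepsilon$, so $\varepsilon/4\le\|\mathsf Bv\|^2\le1$. Normalizing $\mathsf Bv$ can only raise its fidelity. The normalized vector is prepared by polynomially many rounds of postselection, and the remaining $\varepsilon/4$ absorbs the errors in its coefficients. ∎

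**Corollary 1 (Tomography at polynomial extent).** *A pure state of definite parity and extent at most $\xi$ can be learned to fidelity $1-\varepsilon$ with $\mathrm{poly}(m,\xi,1/\varepsilon)$ copies and time.*

This is the case $\mathsf{OPT}_\xi=1$. No orthogonality, separation or common orbital basis is needed for the terms of the superposition.

The corollary covers symmetry-projected determinants. Let a compact group act by Gaussian unitaries $U_g$, and let $S$ be Gaussian. The projector onto an irreducible type of dimension $k$ and character $\mathrm{ch}$ is
$$
\Lambda=k\int\overline{\mathrm{ch}(g)}\,U_g\,dg.
$$
Since $\int|\mathrm{ch}|\le1$, the state $\Lambda S/\|\Lambda S\|$ has extent at most $k/\|\Lambda S\|$. Momentum-, spin- and number-projected states are therefore learnable in polynomial time whenever the projection has inverse-polynomial weight. The learner does not need to know the group.

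## IV. Lower bounds

The output of Theorem 3 cannot be required to be a determinant, unless $\mathsf{NP}\subseteq\mathsf{BQP}$ [1, Theorem 4]. The parameters of Theorem 2 are optimal unconditionally.

**Proposition 1 (Optimality of the list).** *Fix $0<\tau<1$ and put $L=\ln(1/\tau)$. As $n\to\infty$, a list of any fixed radius may need $\lfloor1/\tau\rfloor$ members. A list of radius less than $L/8$ may need $2^{\Omega(n)}$ members.*

*Proof.* For the first claim, mix $\lfloor1/\tau\rfloor$ Slaters on disjoint orbitals with equal weights. Their pairwise distance is $d=2n$.

For the second, let $m=2n$ and let $\rho$ be the Slater occupying the first $n$ modes. For a diagonal sign matrix $\Sigma$, let $S_\Sigma$ occupy the graph of the map $\sqrt{L/n}\,\Sigma$. Its fidelity is $(1+L/n)^{-n}\ge\tau$.

The distance $d$ between Slaters is the squared Frobenius distance between their orbital projectors. For $n\ge L$, the off-diagonal blocks alone give
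$$
d(S_\Sigma,S_{\Sigma'})\ge\frac L{2n}\|\Sigma-\Sigma'\|_F^2.
$$
A binary code of relative distance $1/4$ now yields $2^{\Omega(n)}$ such Slaters with pairwise $d\ge L/2$. A ball of radius less than $L/8$ contains at most one of them. ∎

## V. Discussion

Any inverse-polynomial overlap with a free-fermion state can be located and exploited in polynomial time. For learning up to the best Slater fidelity, the exponential costs in $n$ and $1/\varepsilon$ can both be removed by allowing a more general output.

The results have clear limits. The degrees of our polynomials are very large, mainly because of Eq. (6), and we make no claim of practicality. The learned state is described by a quantum circuit. We do not show that it is a short sum of determinants or that it can be simulated classically. The algorithm also uses joint measurements on many copies.

Two questions remain open here. Can one find a single determinant of fidelity $\mathsf{OPT}^{O(1)}$ in time $\mathrm{poly}(m,1/\mathsf{OPT})$? Is there an analogue of Theorem 3 for single-copy measurements, or for classical sampling access to a neural quantum state?

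## Appendix A: Proof of the denoising theorem

Write $\ell=\ln2D$ and $\vartheta=(R\ell)^{1/4}$.

### 1. The convex program

Let $\mathcal P$ be the set of families $(\varrho,\varrho_\alpha,\varrho_{\alpha\beta})$ of Hermitian operators on $W$ such that
$$
\begin{pmatrix}\varrho&(\varrho_\beta)\\(\varrho_\alpha)&(\varrho_{\alpha\beta})\end{pmatrix}\succeq0,\qquad
\varrho_{\alpha\beta}=\varrho_{\beta\alpha},\qquad\operatorname{Tr}\varrho=1,\qquad\sum_\alpha\operatorname{Tr}\varrho_{\alpha\alpha}\le1 .
$$
This set is compact and convex. It contains $(1,y_\alpha,y_\alpha y_\beta)\,|u\rangle\langle u|$ for every unit $u\in W$ and every real $\|y\|\le1$. Define the convex function
$$
\Theta(X)=\max_{\mathcal P}\Bigl[\sum_\alpha\operatorname{Tr}\varrho_\alpha(H_\alpha-X_\alpha)+\frac{\vartheta}{140R}\sum_\alpha\operatorname{Tr}\varrho X_\alpha^2\Bigr].
$$
Evaluating at the points just listed shows that $\Theta(X)\le32\vartheta$ implies Eq. (3).

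We will show that for each point of $\mathcal P$ there is an $X$ with
$$
\sum_\alpha\operatorname{Tr}\varrho_\alpha(H_\alpha-X_\alpha)\le29\vartheta,\qquad\sum_\alpha\operatorname{Tr}\varrho X_\alpha^2\le140R. \tag{A1}
$$
Sion's minimax theorem then gives $\inf\Theta\le30\vartheta$.

Values and subgradients of $\Theta$ come from a semidefinite program of polynomial size, whose feasible set contains a relative ball of inverse-polynomial radius. The relevant sublevel set of $\Theta$ is polynomially bounded, and $\Theta$ is polynomially Lipschitz there in both $X$ and $H$. The ellipsoid method therefore finds $X$ with $\Theta(X)\le32\vartheta$ in polynomial time.

It remains to prove Eq. (A1). Fix a point of $\mathcal P$. We construct $X$ on all of $\mathcal F$. Compressing it to $W$ preserves the first quantity in Eq. (A1) and can only lower the second.

### 2. Purification and normal ordering

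Let $|k\rangle$ run over an orthonormal basis of $\operatorname{supp}\varrho$, and put
$$
\Psi=\sum_k\varrho^{1/2}|k\rangle\otimes|k\rangle\in\mathcal F\otimes\mathcal K,\qquad\dim\mathcal K\le D.
$$
Positivity forces each $\varrho_\alpha$ to be supported on $\operatorname{supp}\varrho$. Define Hermitian operators $Y_\alpha=(\varrho^{-1/2}\varrho_\alpha\varrho^{-1/2})^T$ on $\mathcal K$. For operators on $\mathcal F$,
$$
\langle\Psi|O\otimes Y_\alpha|\Psi\rangle=\operatorname{Tr}\varrho_\alpha O,\qquad
\Bigl\|\sum_\alpha(O_\alpha\otimes Y_\alpha)\Psi\Bigr\|^2\le\sum_{\alpha\beta}\operatorname{Tr}\varrho_{\alpha\beta}O_\beta^\dagger O_\alpha . \tag{A2}
$$
The inequality is the Schur complement bound $(\varrho_\alpha\varrho^{-1}\varrho_\beta)\preceq(\varrho_{\alpha\beta})$.

In the quasiparticle modes of $C$,
$$
y\cdot(E-x_C)=\sum_{jk}h_{jk}a_j^\dagger a_k+\tfrac12\sum_{jk}\bigl(p_{jk}a_j^\dagger a_k^\dagger+\text{h.c.}\bigr),
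$$
with $h$ Hermitian and $p$ antisymmetric. Comparing Hilbert-Schmidt norms of the traceless parts gives $\|h\|_F^2+\|p\|_F^2=4\|y\|^2$.

Put $b_j(y)=\frac12\sum_k(h_{jk}a_k+p_{jk}a_k^\dagger)$, and write $b_j(y)=\sum_\alpha y_\alpha b_{j\alpha}$. Then
$$
E_\alpha-x_{C,\alpha}=\sum_j\bigl(b_{j\alpha}^\dagger a_j+\text{h.c.}\bigr),\qquad\sum_j\{b_j(y)^\dagger,b_j(y)\}=\|y\|^2. \tag{A3}
$$
Expand $b_{j\alpha}=\sum_aM_{ja,\alpha}\chi_a$. The second identity says $\|My\|^2=\|y\|^2/2$ for real $y$. Hence $\|M\|\le1$ on complex vectors.

### 3. Fermionic noise

For signs $\epsilon\in\{\pm1\}^{2m}$, let $O\mapsto O^\epsilon$ be the automorphism $\chi_a\mapsto\epsilon_a\chi_a$, acting trivially on $\mathcal K$. Take independent signs of mean $t\in(0,1)$ and set $\mathcal T(O)=\mathbb E\,O^\epsilon$. This is the fermionic Ornstein-Uhlenbeck channel [17]. It is unital and self-adjoint, and it multiplies a Majorana monomial of degree $k$ by $t^k$.

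Let $\omega=\mathcal T(|\Psi\rangle\langle\Psi|)$ and $\bar\omega=\operatorname{Tr}_{\mathcal K}\omega$. Both commute with parity. Both are invertible, since every sign pattern has positive probability. We need two properties of $\mathcal T$.

First, on even monomials, the anticommutator with a linear operator $a$ raises the degree by one, and the commutator lowers it by one. Therefore
$$
\mathcal T(a|\Psi\rangle\langle\Psi|)=\tfrac t2\{a,\omega\}+\tfrac1{2t}[a,\omega]=\mu\,(a\omega-q\,\omega a), \tag{A4}
$$
where $\mu=(1+t^2)/2t$ and $q=(1-t^2)/(1+t^2)$.

Second, write $|O|^2=O^\dagger O$. Every odd operator $O$ satisfies
$$
\sum_a\bigl|\mathcal T\{\chi_a,O\}\bigr|^2\preceq\frac4{1-t^2}\,\mathcal T(O^\dagger O). \tag{A5}
$$
To see this, check on odd monomials that
$$
\mathcal T\{\chi_a,O\}=\frac{2\chi_a}{1-t^2}\,\mathbb E[(\epsilon_a-t)O^\epsilon].
$$
The functions $(\epsilon_a-t)/\sqrt{1-t^2}$ are orthonormal. Bessel's inequality for $\epsilon\mapsto O^\epsilon u$, for each vector $u$, gives Eq. (A5).

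### 4. The reference is nearly useless for estimation

The argument below is a fermionic relative of the identity between mutual information and mean-square error [18]. It uses the resolvent representation of relative entropy [19].

For $s>0$ define an inner product on operators by
$$
\langle O,O'\rangle_s=\operatorname{Tr}\bigl[O^\dagger(O'\omega+s\,\omega O')\bigr].
$$
Consider the antilinear functionals
$$
f_j(O)=\langle\mathcal T(O)\Psi|a_j\Psi\rangle=\mu\operatorname{Tr}\bigl[O^\dagger(a_j\omega-q\,\omega a_j)\bigr],
$$
where the second form uses Eq. (A4). Let $Q_j(s)=\sup_O|f_j(O)|^2/\|O\|_s^2$. Let $\bar Q_j(s)$ be the same supremum over operators on $\mathcal F$ alone, and put
$$
g(s)=\sum_j\bigl[Q_j(s)-\bar Q_j(s)\bigr]\ge0.
$$

Since $\mathcal T(O)^\dagger\mathcal T(O)\preceq\mathcal T(O^\dagger O)$, Cauchy-Schwarz gives $Q_j(s)\le\|a_j\Psi\|^2$. Hence
$$
\sum_jQ_j(s)\le\operatorname{Tr}\varrho N_C\le R. \tag{A6}
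$$

**Claim.** For some $t\in[\frac14,\frac34]$ we have $g(1)\le13\sqrt{R\ell}$.

Let $p_k$ be the eigenvalues of $\omega$. For $a\in\{a_j,a_j^\dagger\}$, with matrix elements taken in the eigenbasis, define
$$
I_\omega(a,s)=\sum_{kl}\frac{|a_{kl}|^2p_k^2}{p_l+sp_k}=\sup_O\frac{|\operatorname{Tr}O^\dagger\omega a|^2}{\|O\|_s^2}.
$$
Restricting $O$ to $\mathcal F$ shows that $\Delta I(a,s):=I_\omega(a,s)-I_{\bar\omega}(a,s)$ is nonnegative.

In the same basis,
$$
Q_j(s)=\mu^2\sum_{kl}|(a_j)_{kl}|^2\,\frac{(p_l-qp_k)^2}{p_l+sp_k},
$$
and
$$
\frac{(p_l-qp_k)^2}{p_l+sp_k}=p_l-(s+2q)p_k+(s+q)^2\frac{p_k^2}{p_l+sp_k}.
$$
The terms linear in $p$ are expectations of $a_j^\dagger a_j$ and $a_ja_j^\dagger$. They agree for $\omega$ and $\bar\omega$, so
$$
g(s)=\mu^2(s+q)^2\sum_j\Delta I(a_j,s). \tag{A7}
$$

Next we relate $\Delta I$ to the von Neumann entropy $S$. Since $\omega$ contains only even monomials,
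$$
t\,\partial_t\omega=\tfrac12\sum_a(\omega-\chi_a\omega\chi_a)=\sum_j\bigl(\omega-a_j\omega a_j^\dagger-a_j^\dagger\omega a_j\bigr).
$$
With $a$ ranging over all $a_j$ and $a_j^\dagger$, this gives
$$
-t\,\partial_tS(\omega)=\sum_a\sum_{kl}|a_{kl}|^2p_k\ln\frac{p_k}{p_l}.
$$
The same formula holds for $\bar\omega$. Now use
$$
p_k\ln\frac{p_k}{p_l}=\int_0^\infty\Bigl(\frac{p_k^2}{p_l+sp_k}-\frac{p_k}{1+s}\Bigr)ds
$$
and subtract the two formulas. The terms linear in $p$ cancel again, leaving
$$
t\,\partial_t\bigl[S(\bar\omega)-S(\omega)\bigr]=\sum_a\int_0^\infty\Delta I(a,s)\,ds. \tag{A8}
$$

Subadditivity and the Araki-Lieb inequality give $|S(\bar\omega)-S(\omega)|\le\ln\dim\mathcal K\le\ell$. Also $\int_{1/4}^{3/4}dt/t=\ln3>1$. So for some $t\in[\frac14,\frac34]$, the right side of Eq. (A8) is at most $2\ell$. Fix this $t$.

For $1\le s\le2$ we have $\mu^2(s+q)^2\le41$. Equation (A7) thus gives
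$$
\int_1^2g(s)\,ds\le82\ell.
$$

Finally, $\|O\|_1^2\le\|O\|_s^2\le s\|O\|_1^2$ for $s\ge1$. Hence $Q_j(s)\ge Q_j(1)/s$ and $\bar Q_j(s)\le\bar Q_j(1)$. With Eq. (A6), this gives
$$
g(s)\ge g(1)-(s-1)R,\qquad g(1)\le R.
$$
Integrating over $1\le s\le1+g(1)/R$ yields $g(1)^2/(2R)\le82\ell$. This proves the claim.

### 5. Construction of $X$

Work at $s=1$. Let $\widetilde L_j$ represent $f_j$, meaning $f_j(O)=\langle O,\widetilde L_j\rangle_1$ for all $O$. Let $L_j$ be its orthogonal projection onto the operators on $\mathcal F$. Then
$$
\sum_j\|L_j\|_1^2\le R,\qquad\sum_j\|\widetilde L_j-L_j\|_1^2=g(1).
$$
Conjugation by parity preserves the inner product and reverses the sign of $f_j$. Hence $L_j$ is odd. Define
$$
Z_\alpha=\sum_j\mathcal T\{b_{j\alpha}^\dagger,L_j\},\qquad X_\alpha=(Z_\alpha+Z_\alpha^\dagger)/t .
$$

*Size.* By $\|M\|\le1$ and Eq. (A5), applied to $L_j$ and to $L_j^\dagger$,
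$$
\sum_\alpha X_\alpha^2\preceq\frac2{t^2}\sum_\alpha\{Z_\alpha^\dagger,Z_\alpha\}\preceq\frac8{t^2(1-t^2)}\sum_j\mathcal T\{L_j^\dagger,L_j\}.
$$
The expectation of the last sum in $\varrho$ is $\sum_j\|L_j\|_1^2\le R$. Since $t^2(1-t^2)\ge15/256$, the second bound in Eq. (A1) follows.

*Accuracy.* Put $B_j=\sum_\alpha b_{j\alpha}\otimes Y_\alpha$. Apply Eq. (A2) to $B_j^\epsilon$ and its adjoint, and use $\varrho_{\alpha\beta}=\varrho_{\beta\alpha}$:
$$
\sum_j\|B_j\|_1^2=\sum_j\mathbb E\bigl[\|B_j^\epsilon\Psi\|^2+\|(B_j^\epsilon)^\dagger\Psi\|^2\bigr]\le\sum_{\alpha\beta}\operatorname{Tr}(\varrho_{\alpha\beta})\sum_j\{b_{j\beta}^\dagger,b_{j\alpha}\}.
$$
The anticommutators are scalars. By Eq. (A3), their sum over $j$ has symmetric part $\delta_{\alpha\beta}$. The right side is therefore $\sum_\alpha\operatorname{Tr}\varrho_{\alpha\alpha}\le1$.

Since $\mathcal T(B_j)=tB_j$, Eqs. (A2) and (A3) give
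$$
2\operatorname{Re}\sum_j\langle B_j,\widetilde L_j\rangle_1=t\sum_\alpha\operatorname{Tr}\varrho_\alpha H_\alpha .
$$
The definition of $X$ gives
$$
2\operatorname{Re}\sum_j\langle B_j,L_j\rangle_1=t\sum_\alpha\operatorname{Tr}\varrho_\alpha X_\alpha .
$$
Subtracting and applying Cauchy-Schwarz,
$$
\sum_\alpha\operatorname{Tr}\varrho_\alpha(H_\alpha-X_\alpha)\le\frac2t\sqrt{g(1)}\le8\sqrt{13}\,\vartheta\le29\vartheta .
$$
This proves Eq. (A1), and with it Theorem 1. ∎

## Appendix B: Technical lemmas

We use the Bloch-Messiah normal form [20]. For Gaussian states $G$ and $C$ of equal parity, the quasiparticle modes of $C$ can be chosen so that, up to a phase,
$$
G=\prod_k\bigl(\cos\theta_k+\sin\theta_k\,a_{2k-1}^\dagger a_{2k}^\dagger\bigr)C,\qquad0\le\theta_k\le\tfrac\pi2. \tag{B1}
$$
Then $d(G,C)=2\sum_k\sin^2\theta_k$.

**Lemma 3 (Excitation balls).** *Let $G$ and $C$ be Gaussian states of equal parity.*

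*(a) If $\mathrm F(G)\ge\tau$, $d(G,C)\le r$ and $r\ge\ln(4/\tau)$, then $\operatorname{Tr}\rho P_C^{4r}\ge\|\rho^{1/2}P_C^{4r}G\|^2\ge\tau/4$.*

*(b) For every $k\ge0$, $\|P_C^kP_G^k\|\le2^ke^{-d(G,C)/16}$.*

*(c) If projectors $P_1,\dots,P_K$ satisfy $\operatorname{Tr}\rho P_i\ge p$ and $\|P_iP_j\|\le p/2$ for $i\ne j$, then $K\le2/p$.*

*Proof.* (a) By Eq. (B1),
$$
\langle G|2^{N_C}|G\rangle=\prod_k(1+3\sin^2\theta_k)\le e^{3r/2}.
$$
Markov's inequality gives $\|(1-P_C^{4r})G\|^2\le e^{-r}\le\tau/4$. The claim follows from the triangle inequality.

(b) The operator $2^{-N_C/2}2^{-N_G/2}$ factors over the two-mode blocks in Eq. (B1). On the odd sector of a block it equals $1/2$. On the even sector it is $\frac14(1+\pi)(1+\pi')$, where $\pi,\pi'$ are rank-one projectors with $\|\pi\pi'\|=\cos\theta$. Each block therefore has norm at most $(3+\cos\theta)/4\le e^{-\sin^2\theta/8}$. The full product has norm at most $e^{-d(G,C)/16}$. Now use $\|P_C^k2^{N_C/2}\|\le2^{k/2}$ and the same bound for $G$.

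(c) The norm of $\sum_iP_i$ equals that of the block matrix $(P_iP_j)$. Hence $Kp\le1+Kp/2$. ∎

**Lemma 4 (Wedge products).**

*(a) For $B=\sum_{k<l}z_{kl}a_ka_l$ we have $B^\dagger B\preceq\frac12\|z\|^2N_C$.*

*(b) For $u\in\wedge^p\mathbb C^m$ and $v\in\wedge^q\mathbb C^m$ we have $\|u\wedge v\|^2\le2^{(p+q)/2}\|u\|^2\|v\|^2$.*

Part (a) is Yang's bound [21]. Part (b) is related to Hilbert-Schmidt bounds on fermionic reduced density matrices [22].

*Proof.* (a) Extend $z$ antisymmetrically and write $B=\frac12\sum_lb_la_l$ with $b_l=\sum_kz_{kl}a_k$. Then $\sum_lb_lb_l^\dagger\preceq2\|z\|^2$, and Cauchy-Schwarz gives the claim.

(b) Take $u,v$ to be unit vectors. For a $2\times2$ matrix $g$, let $\Gamma(g)$ be the second quantization of $1\otimes g$ on two copies of the modes. Group the permutations in the antisymmetrizer by the number $s$ of particles exchanged between the copies. This gives
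$$
\langle u\otimes v|\Gamma(g)|u\otimes v\rangle=\sum_st_s\,g_{11}^{p-s}g_{22}^{q-s}(-g_{12}g_{21})^s,
$$
where
$$
t_s=\binom ps\binom qs\operatorname{Tr}\bigl[\rho_u^{(s)}\rho_v^{(s)}\bigr]\ge0
$$
and $\rho^{(s)}$ denotes a normalized $s$-particle reduced state.

For a rotation by $\pi/4$, $\Gamma(g)$ is unitary, so $\sum_st_s\le2^{(p+q)/2}$. For the all-ones matrix, the left side is $\|u\wedge v\|^2$. Hence $\|u\wedge v\|^2=\sum_s(-1)^st_s\le\sum_st_s$. ∎

The balanced beam splitter $U$ rotates each pair $(\chi_a^{(1)},\chi_a^{(2)})$ by $\pi/4$. It is a Gaussian circuit, and discarding one output gives fermionic convolution [23]. It acts by the same rotation on the quasiparticle modes of every Gaussian state.

**Lemma 5 (Localization by interference).** *Let $\rho'$ be an even state supported on $N_C\le k$, and put $\omega=\operatorname{Tr}_2[U(\rho'\otimes\rho')U^\dagger]$. Then $\omega$ commutes with parity and is supported on $N_C\le2k$. For any Gaussian $G$ with $F=\langle G|\rho'|G\rangle>0$, there is an even vector $\phi$ with*
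$$
|\phi\rangle\langle\phi|\preceq\omega,\qquad\|\phi\|\ge F,\qquad\langle\phi|N_G|\phi\rangle\le8\log_2(2/F)\,\|\phi\|^2 .
$$

*Proof.* The first statement holds because $U$ conserves total parity and $N_C^{(1)}+N_C^{(2)}$.

Put $\psi=\rho'G/\sqrt F$. Then $|\psi\rangle\langle\psi|\preceq\rho'$ by Cauchy-Schwarz, as in Ref. [1], and $\langle G|\psi\rangle=\sqrt F$. Define
$$
\phi=(1\otimes\langle G|)\,U(\psi\otimes\psi).
$$
Then $|\phi\rangle\langle\phi|\preceq\omega$. In the exterior algebra built on $G$, we have $\phi=2^{-N_G/2}(\psi\wedge\psi)$ up to a phase. In particular $|\langle G|\phi\rangle|=F$.

By Lemma 4(b), the component with $j$ quasiparticles obeys
$$
\|\phi_j\|\le2^{-j/2}\,2^{j/4}\sum_{p+q=j}\|\psi_p\|\,\|\psi_q\|\le2^{-j/4}.
$$
Only even $j$ occur, so $\langle\phi|2^{N_G/4}|\phi\rangle\le4$. Jensen's inequality bounds the mean of $N_G$ in the normalized state by $4\log_2(4/F^2)$. ∎

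The last lemma uses two published tools.

- Controlled $e^{-i\omega T}$ can be implemented to error $\delta$ from $\mathrm{poly}(T,1/\delta)$ copies of $\omega$ [24].
- There is a channel mapping $k$ copies of any state of rank at most $D$ to $k$ copies of one uniformly random purification with a $D$-dimensional reference. It can be implemented to diamond error $\delta$ in time $\mathrm{poly}(k,m,\log(1/\delta))$ [25; 26, Theorem 1.1].

**Lemma 6 (Reading out the dominant subspace).** *Let $\omega$ commute with parity, and suppose its even part has an eigenvalue at least $\lambda$. Using $\mathrm{poly}(m,1/\lambda,1/\zeta)$ copies and time, one obtains with high probability the following data, to accuracy $\zeta$: the matrices of all compressed $E_\alpha$ in some orthonormal basis of an even subspace $W\subseteq\operatorname{supp}\omega$. Here $\dim W\le2/\lambda$, and every even $\phi$ with $|\phi\rangle\langle\phi|\preceq\omega$ is within $3\sqrt\lambda$ of $W$.*

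*Proof.* Postselect on even parity, run phase estimation for $e^{-i\omega T}$, and accept estimates above $3\lambda/4$. Eigenvalues at least $\lambda$ are accepted with probability at least $1/2$. Eigenvalues below $\lambda/2$ are accepted with arbitrarily small inverse-polynomial probability.

Up to that error, the accepted state $\omega_1$ has rank at most $2/\lambda$ and is produced with probability at least $\lambda/2$. It satisfies $\omega_1\succeq\frac12\Pi\omega\Pi$, where $\Pi$ projects onto the even eigenvectors of $\omega$ with eigenvalue at least $\lambda$.

Apply random purification once, to a polynomial number of copies. This gives copies of $\sum_bV|b\rangle\otimes|b\rangle$ for some $V$ with $VV^\dagger=\omega_1$. The entries of $V^\dagger V$ and $V^\dagger E_\alpha V$ are expectation values in this state, so we can estimate them.

Let $\mathcal K'$ be spanned by the eigenvectors of the estimate of $V^\dagger V$ with eigenvalue at least $\lambda$, and put $W=V\mathcal K'$. With estimation error below $\lambda/2$, the form $V^\dagger V$ is at least $\lambda/2$ on $\mathcal K'$ and at most $3\lambda/2$ on its orthogonal complement. Orthonormalization on $\mathcal K'$ is therefore polynomially conditioned, which gives the required matrices.

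If $|\phi\rangle\langle\phi|\preceq\omega$ and $\phi$ is even, then $\|(1-\Pi)\phi\|^2\le\lambda$. Also $\Pi|\phi\rangle\langle\phi|\Pi\preceq2VV^\dagger$, so $\Pi\phi=Vw$ with $\|w\|^2\le2$. Projecting $w$ onto $\mathcal K'$ changes $Vw$ by at most $\sqrt{3\lambda}$. The total distance is at most $(1+\sqrt3)\sqrt\lambda\le3\sqrt\lambda$. ∎
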